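# GP-UCB Is a Zooming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** GP-UCB is a standard method for optimizing a noisy black-box function. Its frequentist guarantees require a reward in or near a reproducing kernel Hilbert space (RKHS), and for Matérn kernels they miss the minimax rate by a power of the horizon. We show that GP-UCB with a fixed Matérn kernel on the torus, of any smoothness and in any dimension, solves the $\mathcal X$-armed bandit problem. The reward only has to be weakly Lipschitz, so it may lie outside the RKHS and may be discontinuous. With a constant exploration coefficient and a logarithmic ridge parameter, the regret is $O(T^{\frac{z+1}{z+2}}(\log T)^{\frac1{z+2}})$, where $z$ is the unknown zooming dimension. This matches the guarantees of the Zooming and HOO algorithms, including the logarithm, although GP-UCB maintains no tree or discretization. The usual logarithmic exploration schedule gives the same exponent.

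## 1 Introduction

Continuum-armed bandit algorithms search for the maximum of an unknown function using noisy evaluations. An engineer tuning a training pipeline, for instance, tries one configuration at a time and wants to waste few runs on poor ones.

Two families of methods address this task. Partition-based methods, such as Zooming (Kleinberg et al., 2008) and HOO (Bubeck et al., 2011), refine the arm space where rewards look high. They need little regularity, and their regret improves when the near-optimal set is small. Gaussian process methods, such as GP-UCB (Srinivas et al., 2010), fit one global model and maximize its mean plus a multiple of its standard deviation. Their theory asks much more of the reward. For example, the RKHS of the Matérn kernel of smoothness $\nu$ in dimension $d$ is the Sobolev space $H^{\nu+d/2}$. When $d\ge2$, no such space contains all Lipschitz functions.

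We ask whether GP-UCB has the guarantees of the partition-based methods under their assumptions. The difficulty is that a global fit can carry errors from one region to another. Noise and misspecification at poor arms might push the fitted value at the best arm so low that it is abandoned. We show that the observations GP-UCB collects prevent this.

**Relation to prior work:** For rewards in the Matérn RKHS, the minimax regret exponent is $\frac{\nu+d}{2\nu+d}$ (Scarlett et al., 2017; Li and Scarlett, 2022). The best published exponent we know for GP-UCB is $\frac{\nu+2d}{2\nu+2d}$ (Whitehouse et al., 2023), improving on Chowdhury and Gopalan (2017). Vakili et al. (2021b) asked whether narrower confidence intervals close this gap; see Lattimore (2023) and Hu and Simchi-Levi (2026). Wang and Zhang (2026) show, under a uniform confidence assumption, that polynomially growing optimism rules out the minimax rate. Xu (2026) lists as open whether polylogarithmic optimism attains it.

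Less is known outside the RKHS. The bounds of Bogunovic and Krause (2021) contain a term at least linear in $T$ when the reward is at positive uniform distance from the RKHS. Liu et al. (2023) allow errors proportional to the suboptimality gap in linear bandits, but the proportion must shrink with the dimension. Other works obtain better or instance-dependent bounds by adding a partition to the algorithm (Janz et al., 2020; Shekhar and Javidi, 2020, 2022). Iwazaki (2025) proves improved bounds for GP-UCB itself when the reward is drawn from the prior.

This paper makes two contributions. **1)** We prove the zooming regret bound for GP-UCB with a periodic Matérn kernel, for every $\nu>0$, every $d$, and every weakly Lipschitz reward of order $\nu$. To our knowledge, no such bound was known even for Lipschitz rewards. **2)** We give an analysis that does not require the confidence band to contain the reward. It bounds the number of pulls in each region through a local online regression inequality.

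## 2 Main results

### 2.1 The GP-UCB algorithm

The arm space is the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with sup-norm distance $|x-y|$ and closed balls $B(x,r)$. Section 2.4 reduces the cube to this case. The mean reward $f$ is measurable and has maximum $f^*=f(x^*)$. The gap of an arm is $\Delta(x)=f^*-f(x)$.

In round $t$ the learner picks $x_t$ and observes $y_t=f(x_t)+\eta_t$. Conditionally on the past and on $x_t$, the noise satisfies $\mathbb E e^{a\eta_t}\le e^{a^2/2}$ for all real $a$. The regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

**Definition 1 (Weakly Lipschitz reward).** The function $f$ is $(\nu,L)$-weakly Lipschitz if $|f^*|\le L$ and
$$\Delta(y)\le L\big(\Delta(x)+|x-y|^\nu\big)\qquad\text{for all }x,y.$$

This includes the assumption of Bubeck et al. (2011) with dissimilarity proportional to $|x-y|^\nu$. Multiplying $\Delta$ by any measurable function with values in $[1,2]$ only doubles $L$. Thus $f$ can be discontinuous at every suboptimal arm.

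**Definition 2 (Zooming number).** $Z(r)$ is the least number of balls of radius $r^{1/\nu}$ that cover $\{x:r<\Delta(x)\le2r\}$. The zooming dimension is at most $z\ge0$ if $Z(r)=O(r^{-z})$.

Put $m=\nu+d/2$ and fix $a_0,a_1>0$, which set the amplitude and length scale. The Matérn kernel on $\mathbb T$ is the periodization of the Euclidean one (Borovitskiy et al., 2020):
$$k(x,y)=\sum_{\xi\in\mathbb Z^d}\frac{e^{2\pi i\xi\cdot(x-y)}}{P(\xi)},\qquad P(\xi)=a_0(a_1^2+\|\xi\|_2^2)^m .$$
Its RKHS $\mathcal H$ has norm $\|v\|^2=\sum_\xi P(\xi)|\hat v(\xi)|^2$. Let $\mathbf K_t$ be the Gram matrix of $x_1,\dots,x_t$, let $\mathbf k_t(x)=(k(x,x_s))_{s\le t}$, and let $\mathbf y_t=(y_s)_{s\le t}$. The posterior mean and variance are
$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=k(x,x)-\mathbf k_t(x)^\top(\mathbf K_t+\lambda I)^{-1}\mathbf k_t(x).$$

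> **Algorithm 1 (GP-UCB).** Parameters: ridge $\lambda$ and exploration coefficient $b$.
>
> For $t=1,\dots,T$, play $x_t\in\arg\max_x\{\mu_{t-1}(x)+b\,\sigma_{t-1}(x)\}$ and observe $y_t$. Ties are broken by any measurable rule.

**Theorem 1.** *Fix $\nu>0$, $d\ge1$, $a_0,a_1>0$ and $L\ge1$. There is a constant $C_0$, depending only on these, with the following property. Let $T\ge3$, $\delta\in(0,1)$, $\ell=\log(T/\delta)$, $\lambda\ge1$ and*
$$b\ge C_0\big(1+\sqrt{\ell/\lambda}\big).$$
*For every $(\nu,L)$-weakly Lipschitz $f$, with probability at least $1-\delta$, for all $x\in\mathbb T$ and $r>0$,*
$$\#\{t\le T:\ |x_t-x|\le r^{1/\nu},\ \Delta(x_t)>r\}\le C_0\lambda b^{2+d/\nu}r^{-2}.\tag{1}$$
*On the same event,*
$$R_T\le\inf_{\varepsilon>0}\Big\{\varepsilon T+2C_0\lambda b^{2+d/\nu}\sum_{r\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}}\frac{Z(r)}r\Big\}.\tag{2}$$

Taking $\lambda=\ell$ and $b=2C_0$ gives
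$$R_T=O\big(T^{\frac{z+1}{z+2}}\ell^{\frac1{z+2}}\big).\tag{3}$$
Taking $\lambda$ fixed and $b^2$ a large multiple of $\ell$ gives the same power of $T$. Neither choice uses $z$. A fixed $\lambda<1$ can be absorbed into the kernel amplitude.

Below, $C$ and $\lesssim$ hide constants depending only on $\nu,d,a_0,a_1,L$. We use the inner product
$$\langle u,v\rangle_t=\langle u,v\rangle+\lambda^{-1}\sum_{s\le t}u(x_s)v(x_s)$$
on $\mathcal H$, together with the standard identities
$$\sigma_t(x)=\sup_{\|v\|_t\le1}|v(x)|,\qquad\langle\mu_t,v\rangle_t=\lambda^{-1}\sum_{s\le t}y_sv(x_s).\tag{4}$$
For a set $W$, let $N_t(W)=\lambda^{-1}\#\{s\le t:x_s\in W\}$. Let $\Gamma_t(W)=\log\det(I+\mathbf K/\lambda)$, where $\mathbf K$ is the Gram matrix of those pulls.

The proof rests on three lemmas, each valid for any sampling rule.

**Lemma 1 (Counting).** *Let $\mathcal I$ be a set of $\lambda N$ rounds after time $t_0$. Suppose their arms lie in a ball of radius $r\le1$ and satisfy $\sigma_{t_0}(x_s)\le\bar\sigma$. Let $\mathbf K$ be their posterior covariance matrix at time $t_0$. For $0<h\le r$ and $D=(r/h)^d$,*
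$$\sum_{s\in\mathcal I}\log\Big(1+\frac{\sigma_{s-1}^2(x_s)}\lambda\Big)\le\log\det\Big(I+\frac{\mathbf K}\lambda\Big)\lesssim D\log\Big(1+\frac{N\bar\sigma^2}D\Big)+Nh^{2\nu}.\tag{5}$$
*If also $\sigma_{s-1}(x_s)\ge ch^\nu$ on $\mathcal I$ for a constant $c>0$, then, with a hidden constant that may depend on $c$,*
$$N\lesssim(r/h)^dh^{-2\nu}\log(2+\bar\sigma h^{-\nu}).\tag{6}$$

**Lemma 2 (Screening).** *There is a constant $\kappa\in(0,1]$ with the following property. Let $\rho:\mathbb T\to(0,1/20]$ be $\frac1{12}$-Lipschitz, and suppose $\sigma_t\le\kappa\rho^\nu$ everywhere. For $u\in\mathcal H$, put*
$$S(y)=\sup\{|\langle u,v\rangle_t|:\ \operatorname{supp}v\subset B(y,2\rho(y)),\ \|v\|_t\le1\}.$$
*Then for every $x_0$,*
$$|u(x_0)|\lesssim\sigma_t(x_0)\sup_y S(y)\Big(1+\frac{|y-x_0|}{\rho(x_0)}\Big)^{-m}.\tag{7}$$

For a Borel set $Q$, let $\mu_t^Q$ be the posterior mean computed from all the arms $x_1,\dots,x_t$, with the responses replaced by $(y_s-f^*)\mathbf 1\{x_s\in Q\}$. Write $w_s=(1+\sigma_{s-1}^2(x_s)/\lambda)^{-1}$.

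**Lemma 3 (Local regression).** *Fix $Q$, a function $G\in\mathcal H$ vanishing outside $Q$, and $\alpha,\delta'\in(0,1)$. Put*
$$D_s=\Delta(x_s)+\mu^Q_{s-1}(x_s),\qquad D_s'=\Delta(x_s)-G(x_s).$$
*With probability at least $1-3\delta'$, for all $t$,*
$$\sum_{s\le t,\ x_s\in Q}\big[(1-\alpha)w_sD_s^2-(1+\alpha)(D_s')^2\big]\le\lambda\|G\|^2+2\Gamma_t(Q)+\frac8\alpha\log\frac1{\delta'}.\tag{8}$$

**Remark 1.** The determinant argument in Lemma 1 comes from Srinivas et al. (2010). For the kernel that indicates membership in a common cell, it gives the point scattering inequality of Wang et al. (2019). We combine this count over cells with the low-rank splitting of Vakili et al. (2021a); related local bounds appear in Janz et al. (2020) and Wang and Zhang (2026). Lemma 2 is a form of the screening effect in kriging (M. Stein, 2002; Schäfer et al., 2021). Its proof is a Caccioppoli-type cutoff argument from elliptic regularity theory.

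#### 2.1.1 Proof of Lemma 1

By the chain rule for Gaussian determinants, the log-determinant equals $\sum_{s\in\mathcal I}\log(1+\tilde\sigma_s^2/\lambda)$. Here $\tilde\sigma_s^2$ is the variance at $x_s$ given the first $t_0$ rounds and the earlier rounds of $\mathcal I$. Since $\tilde\sigma_s\ge\sigma_{s-1}(x_s)$, the first inequality follows.

Let $\Phi(x)=k(x,\cdot)$, and cover the ball by $O(D)$ cubes of side $h$. On each cube, approximate $\Phi(x)$ as follows. Discard frequencies with $\|\xi\|_2>1/h$, and replace each remaining exponential in $x$ by its Taylor polynomial of degree $\lfloor\nu\rfloor$. The squared error in $\mathcal H$ is at most
$$C\sum_\xi P(\xi)^{-1}\min(1,h\|\xi\|_2)^{2\lfloor\nu\rfloor+2}\lesssim h^{2\nu}.$$
The approximants lie in a subspace of dimension $O(D)$.

The matrix $\mathbf K$ is the Gram matrix of the vectors $V^{-1/2}\Phi(x_s)$, where $V=I+\lambda^{-1}\sum_{s\le t_0}\Phi(x_s)\otimes\Phi(x_s)$. Since $V^{-1/2}$ is a contraction, these vectors are also within $Ch^\nu$ of a subspace of dimension $O(D)$. Projecting onto it and onto its complement gives $\mathbf K=\mathbf K'+\mathbf K''$, with both parts positive semidefinite and
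$$\operatorname{rank}\mathbf K'\lesssim D,\qquad\operatorname{tr}\mathbf K'\le\lambda N\bar\sigma^2,\qquad\operatorname{tr}\mathbf K''\lesssim\lambda Nh^{2\nu}.$$
We have $\log\det(I+\mathbf K/\lambda)\le\log\det(I+\mathbf K'/\lambda)+\operatorname{tr}\mathbf K''/\lambda$. The AM-GM inequality for the eigenvalues of $\mathbf K'$ now gives (5).

Under the additional hypothesis, the left side of (5) is $\gtrsim Nh^{2\nu}$, because $\sigma_{s-1}^2/\lambda\le k(0,0)$. Apply (5) with a small constant multiple of $h$ and absorb its last term. Then $X=Nh^{2\nu}/D$ satisfies
$$X\lesssim\log(1+X)+\log(1+\bar\sigma^2h^{-2\nu}),$$
which implies (6). ∎

#### 2.1.2 Proof of Lemma 2

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals 1 on $[-1,1]^d$ and is supported in $[-2,2]^d$. Put
$$\chi_y=\chi\big((\cdot-y)/\rho(y)\big),\qquad E(y)=\|\chi_yu\|_t.$$
By (4) and the hypothesis on $\sigma_t$,
$$|u(y)|\le\sigma_t(y)E(y),\qquad\|\chi_yu\|_\infty\lesssim\kappa\rho(y)^\nu E(y).\tag{9}$$

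*Three estimates.* Fix $x$ and write $r=\rho(x)$. Define
$$[\xi]=1+r\|\xi\|_2,\qquad|v|_a^2=r^{-2m}\sum_\xi[\xi]^{2a}|\hat v(\xi)|^2.$$
Then $\|v\|\lesssim|v|_m\lesssim\|v\|+r^{-m}\|v\|_{L^2}$.

Let $\varphi$ be a fixed smooth compactly supported function, rescaled by $r$ and translated. For each fixed $n$ we have $\sum_\xi|\hat\varphi(\xi)|[\xi]^n\lesssim1$. We also have $[\xi]\le[\xi'][\xi-\xi']$. Since $2m>1$, the mean value theorem gives
$$|P(\xi)-P(\xi')|\lesssim r^{-2m}[\xi-\xi']^{3m}[\xi']^{m-1}[\xi]^m.$$
Young's convolution inequality therefore yields
$$|\varphi v|_m\lesssim|v|_m,\qquad|\langle\varphi v',v\rangle-\langle v',\varphi v\rangle|\lesssim|v'|_{m-1}|v|_m.\tag{10}$$

The function $P$ is a symbol of order $2m$. Away from the origin, its inverse Fourier transform on $\mathbb R^d$ is therefore a function bounded by $C_n|y|^{-d-2m-n}$ for every $n\ge0$ (E. Stein, 1993, Ch. VI, §4, Proposition 1). Periodizing shows that, for $v,v'$ with disjoint supports,
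$$|\langle v',v\rangle|\lesssim\iint|v'(y)|\,|v(y')|\,|y-y'|^{-d-2m}\,dy\,dy'.\tag{11}$$

*A local inequality.* Let $v=\chi_xu$ and $\psi=\chi((\cdot-x)/(3r))$. Multiplication by $\chi_x$ is symmetric in the data part of $\langle\cdot,\cdot\rangle_t$, so
$$E(x)^2=\langle u,\chi_xv\rangle_t+\big(\langle\chi_x\psi u,v\rangle-\langle\psi u,\chi_xv\rangle\big)-\langle(1-\psi)u,\chi_xv\rangle.\tag{12}$$
By (9), $|v|_m\lesssim E(x)$. Hence $\|\chi_xv\|_t\lesssim E(x)$ by (10), and the first term of (12) is $\lesssim S(x)E(x)$.

For the second term, let $\bar E$ be the supremum of $E$ on $B(x,6r)$. On this ball, $r/2\le\rho\le3r/2$. Split $\psi$ into boundedly many rescaled smooth pieces $\psi_i$, supported in balls $B(y_i,r/2)$ with $y_i\in B(x,6r)$. Then $\psi u=\sum_i\psi_i\chi_{y_i}u$, so (9) and (10) give
$$|\psi u|_m\lesssim\bar E,\qquad|\psi u|_0\lesssim\kappa\bar E.$$
It follows that $|\psi u|_{m-1}\lesssim\kappa^\vartheta\bar E$ with $\vartheta=\min(1,1/m)$, by Hölder's inequality if $m>1$ and by monotonicity otherwise. By (10), the second term is $\lesssim\kappa^\vartheta\bar E\,E(x)$.

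For the third term we use (11). We have $\|\chi_xv\|_{L^1}\lesssim\kappa r^{\nu+d}E(x)$. When $|y-x|\ge3r$, we have $\rho(y)\le|y-x|$, and so $|u(y)|\le\kappa|y-x|^\nu E(y)$. Combining the three terms,
$$E(x)\lesssim S(x)+\kappa^\vartheta\bar E+\kappa^2r^{\nu+d}\int_{|y-x|\ge3r}|y-x|^{\nu-d-2m}E(y)\,dy.\tag{13}$$

*Absorption.* Let $\omega(y)=(1+|y-x_0|/\rho(x_0))^m$ and $E^*=\sup E/\omega$. This is finite because $\rho$ is bounded below. Since $\rho(x)\le\rho(x_0)+|x-x_0|$, we have
$$\omega(y)\le\omega(x)(1+|y-x|/r)^m.$$
Moreover, since $m=\nu+d/2$,
$$r^{\nu+d-m}\int_{|y-x|\ge3r}|y-x|^{\nu-d-m}\,dy\lesssim1.$$
Thus (13) gives $E^*\le C\sup(S/\omega)+C\kappa^\vartheta E^*$. Choose $\kappa$ so that $C\kappa^\vartheta\le1/2$, and use $|u(x_0)|\le\sigma_t(x_0)E^*$. ∎

#### 2.1.3 Proof of Lemma 3

For any responses $y'_s$, with corresponding posterior means $\mu'_s$,
$$\sum_{s\le t}w_s\big(y_s'-\mu_{s-1}'(x_s)\big)^2=\min_{v\in\mathcal H}\Big\{\sum_{s\le t}(y_s'-v(x_s))^2+\lambda\|v\|^2\Big\}$$
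(Zhdanov and Kalnishkan, 2013). Take $y_s'=(\eta_s-\Delta(x_s))\mathbf 1\{x_s\in Q\}$ and $v=-G$. Rounds outside $Q$ contribute nonnegative terms on the left and zero on the right. Summing only over $x_s\in Q$ and expanding,
$$\sum\big(w_sD_s^2-(D_s')^2\big)\le\lambda\|G\|^2+\sum(1-w_s)\eta_s^2+2\sum\eta_sw_sD_s-2\sum\eta_sD_s'.$$

For a predictable sequence $c_s$, Ville's inequality gives, with probability at least $1-\delta'$ and for all $t$,
$$2\sum\eta_sc_s\le\alpha\sum c_s^2+\frac2\alpha\log\frac1{\delta'}.$$
Apply this to the last two sums, using $w_s^2\le w_s$.

For $a\in[0,1]$, sub-Gaussianity gives the conditional bound $\mathbb Ee^{a\eta_s^2/4}\le(1-a/2)^{-1/2}\le e^{a/2}$. A third application of Ville's inequality yields
$$\sum(1-w_s)\eta_s^2\le2\sum(1-w_s)+4\log(1/\delta').$$
Finally, $1-w_s\le\log(1/w_s)$, so $\sum(1-w_s)\le\Gamma_t(Q)$ by (5). ∎

### 2.2 Proof of Theorem 1

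We follow the algorithm through decreasing accuracy levels. At each level, small variances give screening, and screening lets Lemma 3 bound the local pull counts. These counts keep the posterior mean accurate at very good arms. The acquisition rule must then reduce the variance at those arms, which starts the next level.

**Constants.** We choose, in this order, a small $\alpha$, a small $\theta$, a large $M$, a large $K$ and a large $C_0$. Constants $C_\theta$ may also depend on $\theta$. Constants $C_*$ may also depend on $\theta,M,K$. Put $\zeta=1+\sqrt{\ell/\lambda}$. Because $C_0$ is chosen last, any term $C_*\zeta/b$ can be made as small as needed.

**Scales.** Define
$$g(x)=b^{-1/\nu}\inf_y\{\Delta(y)^{1/\nu}+|x-y|\}.$$
This function is $b^{-1/\nu}$-Lipschitz and at most $b^{-1/\nu}$. Definition 1 gives
$$bg^\nu\le\Delta\le2Lbg^\nu.\tag{14}$$
Let $C_\rho=(2^{1+\nu}/\kappa)^{1/\nu}$ and $p=4+d/\nu$. At level $j$, define the functions
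$$h_j=g+2^{-j},\qquad q_j=\frac{Kg+2^{-j}}{g+2^{-j}}\in[1,K],\qquad\Lambda_j=Mq_j^p,$$
$$\rho_j=C_\rho q_jh_j,\qquad\tau_j=\Lambda_jh_j,\qquad n_j=\Lambda_j^{d+\nu}h_j^{-2\nu}.$$
We will screen at radius $\rho_j$, count pulls within radius $\tau_j$, and bound the count by $n_j$. Note that $\Lambda_j$ is nondecreasing in $j$.

Let $j_0$ be the least integer with $M2^{p+1-j_0}\le1/20$, so that $2^{j_0}\asymp M$. For $j\ge j_0$, the function $\rho_j$ is $\frac1{12}$-Lipschitz when $b$ is large, and
$$3\rho_j\le\tau_j\le1/20,\qquad h_j\le1/M,\qquad n_j\ge M^{d+3\nu}.\tag{15}$$
To check the upper bound on $\tau_j$, observe that $\tau_j\le M2^{p+1-j}$ where $Kg\le2^{-j}$, and $\tau_j\le C_*b^{-1/\nu}$ elsewhere. The other bounds follow once $M\ge3C_\rho$.

The *level-$j$ zone* of $x$ is the ball about $x$ of radius
$$\tfrac12b^{1/\nu}\big(g(x)+2^{-j}/K\big)=\frac{b^{1/\nu}\rho_j(x)}{2C_\rho K}.$$
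It contains $B(x,3\tau_j(x))$ when $b$ is large, and it shrinks as $j$ grows. On this zone, $h_j$ and $\rho_j$ stay between $1/2$ and $3/2$ times their values at $x$. Hence all six functions vary on the zone by factors depending only on $\nu,d$. The same is true of their change from level $j-1$ to level $j$.

A covering argument therefore gives a constant $A=A(\nu,d)\ge2$ such that, for $j>j_0$,
$$N_t(B(x,\tau_{j-1}(x)))\le n_{j-1}(x)\ \ \forall x\quad\Longrightarrow\quad N_t(B(x,\tau_j(x)))\le An_j(x)\ \ \forall x.\tag{16}$$

**The good event.** Let $J$ be the least integer with $2\cdot2^{-J\nu}<(P(0)+T)^{-1/2}$. A *grid ball* is a ball whose center coordinates and radius are multiples of $2^{-J-2}$, with radius in $(0,1]$. There are at most $T^C$ grid balls, and one lies between any two balls $B(x,r)$ and $B(x,r+2^{-J})$.

The self-normalized inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023) states the following. For predictable vectors $\phi_s\in\mathcal H$, with probability at least $1-\delta'$, for all $t$,
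$$\Big\|\Big(\lambda I+\sum_{s\le t}\phi_s\otimes\phi_s\Big)^{-1/2}\sum_{s\le t}\eta_s\phi_s\Big\|^2\le\log\det\Big(I+\lambda^{-1}\sum_{s\le t}\phi_s\otimes\phi_s\Big)+2\log\frac1{\delta'}.$$
Take $\delta'=\delta T^{-C}$ and $\phi_s=k(x_s,\cdot)\mathbf 1\{x_s\in W\}$, where $W$ ranges over grid balls and differences of two grid balls. For all such $W$, all $t$ and all $v\in\mathcal H$, we obtain
$$\Big|\lambda^{-1}\sum_{s\le t,\ x_s\in W}\eta_sv(x_s)\Big|\lesssim\sqrt{\frac{\Gamma_t(W)+\ell}\lambda}\,\|v\|_t.\tag{17}$$

For each grid ball $Q$ of radius $r_Q\le1/4$, take a rescaled smooth bump $0\le\varphi_Q\le1$ supported in $Q$ and equal to 1 on the concentric ball of radius $(1-\theta/2)r_Q$. It satisfies $\|\varphi_Q\|^2\le C_\theta r_Q^{-2\nu}$. Apply Lemma 3 with the deterministic function
$$G_Q=\big(\inf_Qbg^\nu\big)\varphi_Q.$$
By a union bound, all these instances of (8) and (17) hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

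**Levels.** Let $t_j$ be the first $t\in\{0,\dots,T-1\}$ with
$$\max_x\{\mu_t(x)+b\sigma_t(x)\}<f^*+b2^{-j\nu},$$
and let $t_j=T$ if there is none. These times are nondecreasing in $j$, and
$$\mu_{s-1}(x_s)+b\sigma_{s-1}(x_s)\ge f^*+b2^{-j\nu}\qquad(s\le t_j).\tag{18}$$
We prove the following by induction on $j\ge j_0$, stopping at the first $j$ with $t_j=T$:
$$N_{t_j}(B(x,\tau_j(x)))\le n_j(x)\quad\text{for all }x,\tag{19}$$
$$\sigma_{t_j}(x)\le2\cdot2^{-j\nu}\quad\text{if }t_j<T\text{ and }Kg(x)\le2^{-j}.\tag{20}$$

Suppose that $t_{j-1}<T$ and that (20) holds at levels $j_0,\dots,j-1$. Then
$$j\le J,\qquad\sigma_t\le\kappa\rho_j^\nu\ \text{ everywhere for all }t\ge t_{j-1}.\tag{21}$$
The first assertion follows from $g(x^*)=0$ and $\sigma_t(x^*)\ge1/\|1\|_t\ge(P(0)+T)^{-1/2}$. For the second, take the largest $i\in[j_0,j-1]$ with $Kg(x)\le2^{-i}$, which exists when $b$ is large. Then $2^{-i}\le2(Kg(x)+2^{-j})$. The bound follows from (20) at level $i$, monotonicity of $\sigma_t$, and the choice of $C_\rho$.

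**Definition 3.** Time $t$ is *$j$-regular* if, for all $x$, both $\sigma_t(x)\le\kappa\rho_j(x)^\nu$ and $N_t(B(x,\tau_j(x)))\le An_j(x)$.

Write $u_t^Q=\mu_t-f^*-\mu_t^Q$. This is the part of $\mu_t-f^*$ due to the prior and to responses outside $Q$. The next three claims are proved in Section 2.3.

**Claim 1.** *We have $t_{j_0}/\lambda\lesssim M^{d+2\nu}\log M$. At $t=t_{j_0}$, the inequality $|\mu_t-f^*|\le b\sigma_t/2$ holds everywhere.*

**Claim 2.** *Let $j_0<j\le J$, and let $t$ be $j$-regular.*

*(a) If $Kg(x)\le2^{-j}$, then $|\mu_t(x)-f^*|\le b\sigma_t(x)/2$.*

*(b) If a grid ball $Q$ contains $B(x,\theta^3\tau_j(x))$, then $|u_t^Q(x)|\le\theta^{2\nu}bh_j(x)^\nu$.*

**Claim 3.** *Let $j>j_0$ and $t_{j-1}<T$, and suppose (19) and (20) hold at levels $j_0,\dots,j-1$. If $t\in[t_{j-1},t_j]$ is $j$-regular, then $N_t(B(x,\tau_j(x)))\le n_j(x)$ for all $x$.*

**The induction.** Claim 1 and (15) give (19) at level $j_0$ when $M$ is large. Claim 1 and the definition of $t_{j_0}$ give (20).

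Now let $j>j_0$ and $t_{j-1}<T$. By (16) and (21), time $t_{j-1}$ is $j$-regular. If a time $t\in[t_{j-1},t_j)$ is $j$-regular, Claim 3 bounds its counts by $n_j$. One more pull adds at most $1/\lambda\le n_j$, so $t+1$ is $j$-regular too. Thus $t_j$ is $j$-regular. Claim 3 gives (19), and Claim 2(a) with the definition of $t_j$ gives (20).

By (21), the induction reaches a level $j$ with $t_j=T$. Every $y$ with $\Delta(y)>r$ has $g(y)\ge g_0:=(r/(2Lb))^{1/\nu}$. By (19), the number of pulls in $B(y,g_0)$ is at most
$$\lambda n_j(y)\le C_*\lambda g_0^{-2\nu}\le C_*\lambda b^2r^{-2}.$$
The set $B(x,r^{1/\nu})\cap\{\Delta>r\}$ is covered by $O(b^{d/\nu})$ such balls. This proves (1). Rounds with gap at most $\varepsilon$ cost at most $\varepsilon T$, and summing (1) over the covers in Definition 2 gives (2). ∎

### 2.3 Proofs of the claims

By (4), for every $v\in\mathcal H$,
$$\langle u_t^Q,v\rangle_t=\lambda^{-1}\sum_{s\le t,\ x_s\notin Q}\big(\eta_s-\Delta(x_s)\big)v(x_s)-f^*\langle1,v\rangle.\tag{22}$$
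Taking $Q=\varnothing$ gives the equation for $\mu_t-f^*$.

**Proof of Claim 1.** Apply (17) with $W=\mathbb T$, and use $\Gamma_t(\mathbb T)\lesssim t/\lambda$ and $\Delta\le L$. With Cauchy–Schwarz, (22) gives
$$\|\mu_t-f^*\|_t\lesssim\zeta+\sqrt{t/\lambda}.$$
By (6), at most $\lambda N_0$ rounds have $\sigma_{s-1}(x_s)\ge2^{-j_0\nu}/2$, where $N_0=CM^{d+2\nu}\log M$.

For large $C_0$, the display and (4) give $|\mu_t-f^*|\le b\sigma_t/2$ whenever $t\le\lambda N_0$. By (18), every round $s\le\min(t_{j_0},\lfloor\lambda N_0\rfloor+1)$ then has $\sigma_{s-1}(x_s)\ge\frac23\,2^{-j_0\nu}$. Hence $t_{j_0}\le\lambda N_0$, which proves both assertions. ∎

**Proof of Claim 2.** We drop the subscript $j$. By regularity and (5),
$$\Gamma_t(W)\le C_*\ell\qquad\text{whenever }W\subset B(y,\tau(y))\text{ for some }y.\tag{23}$$

Let $Q$ be a grid ball or empty. We bound the quantity $S(y)$ of Lemma 2 for $u=u_t^Q$. Choose a grid ball $Q_y$ between $B(y,2\rho(y))$ and $B(y,3\rho(y))$. By (17) with $W=Q_y\setminus Q$, and by (23), the noise and prior terms in (22) contribute at most $C_*\zeta$.

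On $Q_y$, (14) gives $\Delta\lesssim bg(y)^\nu+\rho(y)^\nu$. By Cauchy–Schwarz, the gap term contributes at most this quantity times $\sqrt{An(y)}$. It vanishes if $B(y,2\rho(y))\subset Q$. Since $\rho^\nu\sqrt n\le C_*$,
$$S(y)\le C_*\zeta+Cb\Big(\frac{g(y)}{h(y)}\Big)^\nu\Lambda(y)^{\frac{d+\nu}2}\,\mathbf 1\{B(y,2\rho(y))\not\subset Q\}.$$

Now apply (7) at $x$. Outside the zone of $x$, the weight in (7) is at most $C_*b^{-m/\nu}\le C_*/b$, so those points contribute at most $C_*\zeta$. Inside the zone, $\Lambda(y)\lesssim\Lambda(x)$. Therefore
$$|u_t^Q(x)|\le\sigma_t(x)\Big[C_*\zeta+Cb\Lambda(x)^{\frac{d+\nu}2}\sup_y\Big(\frac{g(y)}{h(y)}\Big)^\nu\Big(1+\frac{|y-x|}{\rho(x)}\Big)^{-m}\Big],\tag{24}$$
where the supremum is over points $y$ of the zone with $B(y,2\rho(y))\not\subset Q$.

(a) Take $Q=\varnothing$. Here $\Lambda(x)\le2^pM$, and $g/h\le2/K$ throughout the zone. The bracket in (24) is at most
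$$C_*\zeta+CbM^{(d+\nu)/2}K^{-\nu}.$$
This is at most $b/2$ once $K$ and then $C_0$ are large.

(b) For large $M$, every $y$ in the supremum satisfies
$$|y-x|\ge\theta^3\tau(x)-3\rho(x)\ge\theta^3\tau(x)/2.$$
Its weight is thus at most $C_\theta(q/\Lambda)^m$, with all functions evaluated at $x$. Also $g(y)\le h(y)$ and $\sigma_t(x)\lesssim q^\nu h^\nu$. Hence
$$|u_t^Q(x)|\le h^\nu\big[C_*\zeta+C_\theta b\,q^{2\nu+d/2}\Lambda^{-\nu/2}\big]=h^\nu\big[C_*\zeta+C_\theta bM^{-\nu/2}\big],$$
where the equality uses $p\nu/2=2\nu+d/2$. This is at most $\theta^{2\nu}bh^\nu$ for large $M$ and $C_0$. The requirement on $M$ does not involve $K$. ∎

**Proof of Claim 3.** Fix $x$, and write $h,\Lambda,\tau,n$ for the level-$j$ values at $x$. Let $\Omega=B(x,3\tau)$. Regularity and a covering give $N_t(\Omega)\lesssim n$, and then (5) gives $\Gamma_t(\Omega)\le C_*\ell$.

Put $c_1=4^{-\nu}/3$. Since $h/2\le h_j\le3h/2$ on $\Omega$, there is a constant $C_1=C_1(\nu,L)$ such that
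$$\Delta\le C_1bh^\nu,\qquad g^\nu+2^{-j\nu}\ge3c_1h^\nu\qquad\text{on }\Omega.\tag{25}$$

Among the rounds $s\le t$ with $x_s\in\Omega$, we first set aside three groups. As in the definition of $N_t$, all counts are divided by $\lambda$.

*Boundary rounds.* By the pigeonhole principle, some $r\in[\tau,2\tau]$ satisfies
$$N_t\big(B(x,r+3\theta\tau)\setminus B(x,r)\big)\lesssim\theta n.$$
Set aside the rounds in this annulus. Choose a grid ball $Q$ between $B(x,r+2\theta\tau)$ and $B(x,r+3\theta\tau)$. Then $Q\subset\Omega$, and $\varphi_Q=1$ on $B(x,r)$.

*Early rounds.* Let $i_0$ be the largest level $i\ge j_0$ with $2^{-i}\ge h/\theta$, or $j_0$ if there is none. In both cases $i_0<j$, and $2^{-i}<h/\theta$ for all $i>i_0$. Set aside the rounds $s\le t_{i_0}$.

In the first case, cover $\Omega$ by level-$i_0$ counting balls and use (19). At $x$ we have $\Lambda_{i_0}\le\Lambda$ and $h_{i_0}\ge h/\theta$, so $(1+\tau/\tau_{i_0})\Lambda_{i_0}\le2\Lambda$. The count is therefore at most
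$$C(1+\tau/\tau_{i_0})^d\Lambda_{i_0}^{d+\nu}h_{i_0}^{-2\nu}\lesssim\theta^{2\nu}n.$$
In the second case, Claim 1 and (15) bound the count by $\theta n$ when $M$ is large.

*Uncertain rounds.* Set aside the rounds $s>t_{i_0}$ with $\sigma_{s-1}(x_s)\ge c_1h^\nu$. By (21), $\sigma_{t_{i_0}}\le\kappa\rho_{i_0+1}^\nu\le C_\theta\Lambda^\nu h^\nu$ on $\Omega$. By (6), their count is at most
$$C_\theta\Lambda^dh^{-2\nu}\log(2+\Lambda).$$
Since $\Lambda\ge M$, this is at most $\theta n$ when $M$ is large.

The three groups have total count
$$N'\lesssim(\theta+\theta^{2\nu})n.\tag{26}$$

*The remaining rounds.* Let $N''$ be the count of all other rounds $s\le t$ with $x_s\in Q$. Each such round has $x_s\in B(x,r)$ and $\sigma_{s-1}(x_s)<c_1h^\nu$. It also satisfies $t_{i-1}\le s-1<t_i$ for some $i\in(i_0,j]$.

Time $s-1$ is $i$-regular. The variance condition is (21). The count condition follows from (19) if $i<j$, and from the regularity of $t$ if $i=j$.

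Moreover, $h_i(x_s)\le3h/\theta$ and $\tau_i(x_s)\lesssim\tau/\theta$. For small $\theta$, it follows that
$$B(x_s,\theta^3\tau_i(x_s))\subset B(x_s,2\theta\tau)\subset Q.$$
Claim 2(b) then gives
$$|u_{s-1}^Q(x_s)|\le(3\theta)^\nu bh^\nu\le c_1bh^\nu.$$
Together with (18), this shows that $\mu_{s-1}^Q(x_s)\ge b2^{-j\nu}-2c_1bh^\nu$.

Use the notation of Lemma 3 with $G=G_Q$. For every round in $Q$, (14) and (25) give $0\le D_s'\le C_1bh^\nu$. For each remaining round, (25) also gives
$$D_s-D_s'=\mu_{s-1}^Q(x_s)+\inf_Qbg^\nu\ge c_1bh^\nu.$$
In these rounds, then, the local posterior predicts worse than the fixed comparator by a definite margin.

These rounds have $w_s\ge1-h^{2\nu}\ge1-\alpha$ when $M$ is large. Each therefore contributes at least
$$\big[(1-2\alpha)c_1^2-3\alpha C_1^2\big]b^2h^{2\nu}\ge\tfrac12c_1^2b^2h^{2\nu}$$
to the left side of (8). The last inequality fixes $\alpha$ in terms of $\nu$ and $L$. Every other round in $Q$ contributes at least $-2C_1^2b^2h^{2\nu}$.

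Dividing (8) by $\lambda b^2h^{2\nu}$ yields
$$N''\le CN'+C_\theta\tau^{-2\nu}+C_*\frac{\ell}{\lambda b^2}h^{-2\nu}.$$
Combining this with (26),
$$N_t(B(x,\tau))\le N'+N''\le\Big[C(\theta+\theta^{2\nu})+C_\theta M^{-2\nu}+C_*\frac{\zeta^2}{b^2}\Big]n.$$
Choosing $\theta$, then $M$, and finally $C_0$ makes each of the three terms in the bracket at most $1/3$. ∎

### 2.4 Use cases of Theorem 1

Throughout this section, $\lambda=\ell$ and $b=2C_0$.

**Lipschitz and $\mathcal X$-armed bandits on the cube.** Let $f$ be weakly Lipschitz on $[0,1]^d$. This includes every $\nu$-Hölder function when $\nu\le1$. Define the folding map $\pi:\mathbb T\to[0,1]^d$ by $\pi(x)_i=2\operatorname{dist}(x_i,\mathbb Z)$. Run Algorithm 1 on $\mathbb T$ and pull the arm $\pi(x_t)$.

The map $\pi$ is onto and 2-Lipschitz, so $f\circ\pi$ is $(\nu,2^\nu L)$-weakly Lipschitz. Its zooming numbers are at most $2^d$ times those of $f$. Hence (3) holds on the cube, with maximizers allowed on the boundary. In the metric case $\nu\le1$, the zooming rate is optimal up to logarithms (Slivkins, 2014).

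**Worst-case regret.** Since $Z(r)\lesssim r^{-d/\nu}$, for every $\nu>0$ we obtain
$$R_T\lesssim T^{\frac{\nu+d}{2\nu+d}}\ell^{\frac\nu{2\nu+d}}.$$
The exponent cannot be improved. The rewards $-\min(|x-x_0|,r)^\nu$ are $(\nu,2^\nu)$-weakly Lipschitz, and they embed a bandit with order $r^{-d}$ arms and gap $r^\nu$. With Gaussian noise and $r\asymp T^{-1/(2\nu+d)}$, the standard finite-armed lower bound (Auer et al., 2002) gives the same power of $T$.

**Smooth rewards.** Suppose $f$ is bounded and
$$f(x+u)+f(x-u)-2f(x)\ge-H|u|^\nu\qquad\text{on }\mathbb T.$$
Since $\Delta(x-u)\ge0$, we get $\Delta(x+u)\le2\Delta(x)+H|u|^\nu$. Thus the instance-dependent bound (2) holds on Hölder balls of every order $\nu\le2$. For $\nu<2$ it also holds on balls of $\mathcal H$, because Cauchy–Schwarz bounds the second difference by
$$C\|f\|\Big(\sum_\xi P(\xi)^{-1}\min(1,|u|\,\|\xi\|_2)^4\Big)^{1/2}\lesssim\|f\|\,|u|^\nu.$$

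**Misspecification proportional to the gap.** Following Liu et al. (2023), suppose $|f-f_0|\le\varrho\Delta$, where $f_0$ is weakly Lipschitz and $\varrho<1$. Then $f_0$ has maximum $f^*$, and its gap lies between $(1-\varrho)\Delta$ and $(1+\varrho)\Delta$. So $f$ is weakly Lipschitz, with the constant multiplied by $(1+\varrho)/(1-\varrho)$. Any fixed $\varrho<1$ therefore affects only the constants in Theorem 1, even though the model is infinite-dimensional.

## 3 Conclusion

GP-UCB with one fixed Matérn kernel attains the zooming regret bound on weakly Lipschitz rewards, for every smoothness and dimension. The reward need not belong to the RKHS or be continuous. Earlier observations screen each region from distant errors, and online regression prevents repeated overestimation within a region.

The theorem uses the periodic kernel and a known horizon, and its constants grow quickly with $d$. It does not cover the Euclidean Matérn kernel on a domain with boundary, because the unsampled exterior violates the hypothesis of Lemma 2. For $\nu\ge2$, it covers those RKHS functions that are weakly Lipschitz of order $\nu$, and we make no claim about the whole RKHS ball.
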